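# Selectivity Functions under Random Workloads: Polynomial-Time Learning for Boxes and Halfspaces, and a Lattice Barrier for Balls

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selectivity functions of range queries are known to be learnable, but the general learning algorithms take time exponential in the number $d$ of attributes. We show that under several natural random workloads, root mean square error $\epsilon$ can be reached in time polynomial in $d$ and $1/\epsilon$, whatever the size of the table and the correlations in it.

For orthogonal range queries that constrain $k$ random attributes around a random tuple, with uniformly random side lengths, our learner is also polynomial in $k$ and needs no labels. With exact or unbiased noisy labels, we learn orthogonal range queries with independent sides, under a mild condition on each side. We also learn halfspace queries with uniform normals and Gaussian offsets, for data in a cube. In contrast, if Continuous LWE is hard, ball queries with Gaussian centers and uniform radii cannot be learned in polynomial time from unbiased noisy labels.

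## 1 INTRODUCTION

This paper asks how much computation it takes to learn the selectivity function of a table with many attributes. The selectivity of a query is the fraction of tuples that satisfy it, and a query-driven estimator predicts it from past queries without reading the table. Hu et al. [9] proved that this is possible whenever the queries have bounded VC-dimension. Their algorithm fits a data distribution on an arrangement of $n^{O(d)}$ cells, where $n$ is the training size. Agarwal et al. [1] reduced the time for additive error $\delta$ to $\tilde O((n+\delta^{-d})\delta^{-2})$. They also gave evidence that fitting a distribution to an arbitrary training set needs exponential dependence on $d$.

These bounds are weakest on wide tables with correlated columns, which is where learned estimators are most needed. Query optimizers traditionally cope with such tables by assuming that the attributes of the *data* are independent. We show that randomness in the *workload* can replace this assumption.

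**Our Contributions.** We treat the three query classes of [9], under workloads modeled on the experiments of that paper.

- **Orthogonal Range Queries.**

  `SELECT * FROM T WHERE a1 <= A7 <= b1 AND a2 <= A31 <= b2 AND ...`

  Suppose each query constrains $k$ independently chosen attributes, is centered at a random tuple, and has uniformly random side lengths. We learn the selectivities in polynomial time from *unlabeled* queries, and the model stays accurate if the centers are later chosen adversarially (Theorem 2.1). With labels, we also learn every workload with independent sides in which each side is either absent with constant probability or rejects every value with constant probability (Theorem 2.2).

- **Linear Inequality Queries.**

  `SELECT * FROM T WHERE u1*A1 + ... + ud*Ad <= b`

  For data in a cube, uniformly random normals and Gaussian offsets, selectivity is learnable in polynomial time (Theorem 2.3).

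- **Distance-based Queries.**

  `SELECT * FROM T WHERE (A1-c1)^2 + ... + (Ad-cd)^2 <= r^2`

  For data in a cube, Gaussian centers and uniform radii, no polynomial-time learner of any form tolerates the label noise that our algorithms tolerate, under a standard lattice assumption (Theorem 2.4).

Halfspaces and balls have the same VC-dimension, so the last two results draw a distinction that the statistical theory cannot see.

Unlike [9], our positive results concern specific workloads, do not allow biased labels, and output a predictor that need not come from a data distribution. The polynomials are large, and we make no claim of practical speed.

**Roadmap.** Section 2 states the results. Section 3 gives a generic learning procedure and three instantiations. Section 4 proves the lower bound, and Section 5 discusses related work.

## 2 EFFICIENT LEARNABILITY OF QUERY SELECTIVITY

For a data distribution $D$ and a range $R$, let $s_D(R)=\Pr_{x\sim D}[x\in R]$. A *workload* is a distribution $Q$ over ranges.

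### 2.1 The Learning Framework

A training example is a pair $(R,y)$ with $R\sim Q$, $y\in[0,1]$ and $\mathbb E[y\mid R]=s_D(R)$. This covers exact selectivities and selectivities measured on freshly sampled rows. An algorithm *learns* if, for every admissible $D$ and every such labeling, it outputs with probability at least $2/3$ a function $\hat s$ with

$$\mathbb E_{R\sim Q}(\hat s(R)-s_D(R))^2\le\epsilon^2 .$$

Running time includes drawing examples and evaluating $\hat s$. We count arithmetic operations and treat eigendecomposition as a polynomial-time primitive. Throughout, $\epsilon\le 1/2$.

**Data-driven workloads.** Let each attribute be numerical with domain $[0,1]$, or categorical with at most $m_0$ values. Fix $k$ and a known distribution $\pi$ on the attributes. A query $R(\mathbf i,\mathbf c,\mathbf w)$ is a conjunction of $k$ predicates. The $j$-th is $|x_{i_j}-c_j|\le w_j$ if attribute $i_j$ is numerical, and $x_{i_j}=c_j$ otherwise. The workload draws $i_j\sim\pi$, $w_j$ uniform in $[0,1/2]$, and one tuple $z\sim D$, all independently. It then sets $c_j=z_{i_j}$.

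**Theorem 2.1.** *Given unlabeled queries from the data-driven workload, one can compute in time $\mathrm{poly}(d,k,m_0,1/\epsilon)$ a function $\hat s$ such that, with probability at least $2/3$,*

$$\mathbb E_{\mathbf i}\ \sup_{\mathbf c}\ \mathbb E_{\mathbf w}\big(\hat s-s_D\big)^2\big(R(\mathbf i,\mathbf c,\mathbf w)\big)\le\epsilon^2 .$$

*The supremum is over all centers in the attribute domains.*

**Data-independent workloads.**

**Theorem 2.2.** *Fix $\alpha>0$. Let $R=I_1\times\dots\times I_d$, where the $I_i$ are independent random closed intervals with unknown distributions. Suppose each $i$ satisfies at least one of the following:*

*(a) $\Pr[I_i=\mathbb R]\ge\alpha$;*

*(b) $\Pr[v\in I_i]\le1-\alpha$ for every $v\in\mathbb R$.*

*Then $s_D$ is learnable in time $\mathrm{poly}(d,1/\epsilon)$ for every $D$ on $\mathbb R^d$.*

**Theorem 2.3.** *Fix $\sigma>0$. Let $R=\{x:\langle u,x\rangle\le b\}$, with $u$ a uniform unit vector and $b\sim N(0,\sigma^2)$ independent of $u$. Then $s_D$ is learnable in time $\mathrm{poly}(d,1/\epsilon)$ for every $D$ on $[-1,1]^d$.*

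**The CLWE assumption.** Let $w$ be a secret uniform unit vector in $\mathbb R^n$, and let $\gamma=\sqrt{8\pi n}$. A Continuous LWE sample is $(g,\ \gamma\langle g,w\rangle+e \bmod 2\pi)$, with independent $g\sim N(0,I_n)$ and $e\sim N(0,n^{-C})$. The assumption says that, for every constant $C>0$, no polynomial-time algorithm distinguishes such samples, with constant advantage, from samples whose second entry is uniform and independent. Bruna et al. [3] derive it from the quantum hardness of approximating worst-case lattice problems within polynomial factors.

**Theorem 2.4.** *Let $R$ be a ball with center drawn from $N(0,I_d)$ and an independent radius uniform in $[0,2\sqrt d]$. Under the CLWE assumption, no algorithm learns $s_D$ in time $\mathrm{poly}(d,1/\epsilon)$ for all $D$ on $[-1,1]^d$ from unbiased labels $y\in\{0,1\}$.*

### 2.2 Implications

**Data-driven queries.** If every query mentioned every attribute, the centers would be a sample of the table. Theorem 2.1 concerns the case where they are only fragments of tuples. There are $d^k$ attribute lists, and the list of a test query is typically absent from the training set.

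For uniform $\pi$ and $k\le\sqrt d$, the theorem also holds when attributes are drawn without replacement. Training queries with repetitions can be simulated from those without, and $k$ independent attributes are distinct with probability at least $1/2$.

**The Random and Gaussian workloads of [9].** For numerical attributes, both orthogonal range workloads satisfy (b) with $\alpha=1/2$. Suppose, in addition, that attribute $i$ is independently left unconstrained with an arbitrary probability $p_i$. Then (a) or (b) holds with $\alpha=1/3$, so Theorem 2.2 applies. After rescaling, Theorem 2.3 covers halfspaces through the Gaussian centers of [9].

**Independence alone is unlikely to suffice.** Let each $I_i$ be $[0,2]$ or $[1,3]$ with equal probability, so that a query is a uniform bit string. The values $0$ and $3$ each test a bit, and the value $3/2$ ignores it. For any Boolean function $h$ of $k$ of the bits, $2^{-k}h$ is therefore a selectivity function. Removing (a) and (b) from Theorem 2.2 would thus learn $(\log d)$-juntas in polynomial time, a problem believed to be hard [12]. This is a variant of a reduction in [8].

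## 3 LEARNING ALGORITHM

Each of our learners works with an average of product vectors, one vector per tuple. The average lies in a space of exponential dimension. We find a subspace of polynomial dimension that nearly contains it, one tensor factor at a time, and then estimate its coordinates there.

Every quantity we estimate is the mean of a computable random variable with polynomially bounded second moment, and we always use fresh examples. By Chebyshev's inequality, polynomially many examples make all estimates accurate to any prescribed inverse polynomial, with probability $0.99$. We condition on this event.

### 3.1 A Generic Procedure

We write $\psi\psi^*$ for the rank-one operator of a vector $\psi$, $\preceq$ for the semidefinite order, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

Let $H_1,\dots,H_n$ be Hilbert spaces with subspaces $E_j\subseteq H_j$ of dimension at most $m$. Let $M_j$ be a self-adjoint operator on $H_1\otimes\dots\otimes H_j$ with $\|M_j\|_{HS}\le B$.

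**The sweep.** Fix $\eta>0$, and let $V_0$ be the scalars. For $j=1,\dots,n$:

1. Estimate the compression of $M_j$ to $V_{j-1}\otimes E_j$ by a self-adjoint matrix, within $\eta$ in operator norm.
2. Let $V_j$ be the span of the eigenvectors of the estimate whose eigenvalues exceed $2\eta$.

By Weyl's inequality, $\dim V_j\le B^2/\eta^2$. We store an orthonormal basis of $V_j$ by its coordinates in $V_{j-1}\otimes E_j$. A product functional can then be evaluated on this basis by $j$ matrix multiplications. The same holds for the matrix of a product operator.

Let $\nu$ be a measure of mass at most one. We say that a subspace with projection $\Pi$ *$\delta$-captures* vectors $\Psi_x$ under $\nu$ if

$$\Big\|\int (I-\Pi)\Psi_x\otimes\beta_x\,d\nu(x)\Big\|\le\delta$$

for all vectors $\beta_x$ of norm at most one in any Hilbert space.

**Lemma 3.1.** *Let $\psi_{x,j}\in H_j$ have norm at most one and distance at most $\xi$ from $E_j$. Put $\Psi_x^j=\psi_{x,1}\otimes\dots\otimes\psi_{x,j}$. Suppose that for some $\omega>0$ and all $j$,*

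$$M_j\succeq\omega\int\Psi_x^j(\Psi_x^j)^*\,d\nu(x).\tag{1}$$

*Then each $V_l$ $\delta$-captures the vectors $\Psi^l_x$ under $\nu$, with $\delta=n\big(\xi+(3\eta/\omega)^{1/4}\big)$.*

*Proof.* Let $\Pi_j$ project onto $V_j$, and let $Z_j$ project onto the orthogonal complement of $V_j$ in $V_{j-1}\otimes E_j$. Omitting identity factors,

$$I-\Pi_l=\sum_{j\le l}\big(\Pi_{j-1}\otimes\Pi_{E_j^\perp}+Z_j\big).$$

Each term of the first kind contributes at most $\xi$.

For $g$ in the range of $Z_j$ with $\|g\|\le1$, we have $\langle g,M_jg\rangle\le3\eta$. By (1) and Cauchy–Schwarz, $\int|\langle g,\Psi_x^j\rangle|\,d\nu\le\sqrt{3\eta/\omega}$. The remaining tensor factors have norm at most one, so the squared contribution of $Z_j$ is at most

$$\iint|\langle Z_j\Psi^j_{x'},\Psi^j_x\rangle|\,d\nu(x)\,d\nu(x')\le\sqrt{3\eta/\omega}.\qquad\square$$

The bound does not involve the support size of $\nu$. This is why our running times do not depend on the size of the table.

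**Damping.** For orthogonal ranges we first learn a damped selectivity function. On a product probability space, let $N_\rho$ apply $g\mapsto\mathbb Eg+\rho(g-\mathbb Eg)$ in every coordinate. Then $N_\rho f=\sum_j\rho^jf^{=j}$, where the $f^{=j}$ are the orthogonal Efron–Stein components of $f$. Put $\ell=\lceil2\log_2(2/\epsilon)\rceil$.

**Lemma 3.2.** *Let $f$ be an average of products of $\{0,1\}$-valued functions, one per coordinate. For $0<\rho\le1$ and any $h$, the function $\hat f=\sum_{j\le\ell}\rho^{-j}h^{=j}$ satisfies*

$$\|\hat f-f\|\le\rho^{-\ell}\|h-N_\rho f\|+\epsilon/2 .$$

*Proof.* For one product $\Phi$ whose factors have means $a_i$,

$$\sum_j2^j\|\Phi^{=j}\|^2=\prod_i\big(a_i^2+2a_i(1-a_i)\big)\le1 .$$

So the part of $\Phi$ above degree $\ell$ has norm at most $2^{-\ell/2}\le\epsilon/2$. By convexity, the same holds for $f$. In degrees at most $\ell$, the error $h-N_\rho f$ is amplified by at most $\rho^{-\ell}$. $\square$

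To evaluate $\hat f$ at a point, we compute $N_zh$ there as a polynomial in $z$. This is a product functional, so it takes polynomial time for the functions $h$ below.

### 3.2 Data-Driven Orthogonal Ranges: Proof of Theorem 2.1

**Features.** For a categorical attribute $i$, let $K_i=\mathbb R^{m_0}$ and let $\varphi^i_v$ be the basis vector of the value $v$. For a numerical attribute, let

$$K_i=L_2([-\tfrac12,1],\,2\,dt),\qquad \varphi^i_v(t)=\mathbf 1[t\le v<t+\tfrac12].$$

All these vectors have norm one, and so does $\varphi_x=(\sqrt{\pi_i}\,\varphi^i_{x_i})_i\in H=\bigoplus_iK_i$. Put $F_l=\int\varphi_x^{\otimes l}\,dD(x)$.

**Lemma 3.3.** *From unlabeled queries one can compute $\hat F$ with $\|\hat F-F_k\|\le4\delta$ in time $\mathrm{poly}(d,k,m_0,1/\delta)$.*

*Proof.* The $j$-th predicate of a query determines $Y_j=\varphi^{i_j}_{c_j}/\sqrt{\pi_{i_j}}\in K_{i_j}\subseteq H$. Given the tuple $z$, these vectors are independent, with

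$$\mathbb E\,Y_j=\varphi_z,\qquad \mathbb E\,Y_jY_j^*=\sum_{i:\pi_i>0}\varphi^i_{z_i}(\varphi^i_{z_i})^*\preceq I .$$

Hence, for $l\le k$ and $A\in H^{\otimes l}$, the variable $\langle A,Y_1\otimes\dots\otimes Y_l\rangle$ has mean $\langle A,F_l\rangle$ and second moment at most $\|A\|^2$.

Let $E\subseteq H$ be obtained by restricting each numerical $K_i$ to step functions on $m'$ equal intervals. Every $\varphi_x$ is within $\xi=\sqrt{6/m'}$ of $E$.

Run the sweep with $n=\lfloor k/2\rfloor$ and $M_j=F_{2j}$, viewed as an operator on $H^{\otimes j}$. Condition (1) holds with $\nu=D$ and $B=\omega=1$. For suitable polynomial $m'$ and $1/\eta$, we have $\xi\le\delta$, and $V_n$ $\delta$-captures the vectors $\varphi_x^{\otimes n}$.

Projecting one block of factors at a time shows that $F_k$ is within $3\delta$ of $V_n\otimes V_n\otimes E^{\otimes(k-2n)}$. We estimate its projection onto this space within $\delta$. $\square$

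**From features to selectivities.** We need a linear map that turns features into predicates. Its norm must be at most one, because it is applied $k$ times. Damping achieves this.

**Lemma 3.4.** *Let $\rho=1/4$ and let $w$ be uniform in $[0,1/2]$. For every attribute $i$ and center $c$, there is an explicit linear map $\Gamma_c:K_i\to L_2(w)$ with two properties. First, $\Gamma_c\varphi^i_v$ is the indicator that $v$ satisfies the predicate. Second, $\|N_\rho\Gamma_c\|\le1$.*

*Proof.* For a categorical attribute, let $\Gamma_cg$ be the constant $\langle g,\varphi^i_c\rangle$. For a numerical attribute, extend $g$ by zero and put

$$(\Gamma_cg)(w)=\sum_{j\ge1}g(c+w-j/2)-\sum_{j\ge1}g(c-w-j/2).$$

Since $\sum_{j\ge1}\varphi^i_v(s-j/2)=\mathbf 1[v<s]$, the first property holds for almost every $w$.

Each sum has at most four nonzero terms, whose arguments range over disjoint intervals. By Cauchy–Schwarz, $\|\Gamma_c\|\le4$. Integrating over $w$ gives

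$$\mathbb E\,\Gamma_cg=2\int_{c-1/2}^cg(t)\,dt=\langle g,\varphi^i_c\rangle .$$

Thus $N_\rho\Gamma_c$ sends $\varphi^i_c$ to the constant $1$. It sends each $g\perp\varphi^i_c$ to $\rho\Gamma_cg$, which has mean zero and norm at most $\|g\|$. These two images are orthogonal, so the map is a contraction. $\square$

The space $H^{\otimes k}$ is the orthogonal sum of the blocks $K_{i_1}\otimes\dots\otimes K_{i_k}$. Write $\pi_{\mathbf i}=\prod_j\pi_{i_j}$ and $e_{\mathbf i}=\|(\hat F-F_k)_{\mathbf i}\|/\sqrt{\pi_{\mathbf i}}$. Then $\mathbb E_{\mathbf i}\,e_{\mathbf i}^2\le16\delta^2$.

For any $\mathbf c$, the contraction $\bigotimes_jN_\rho\Gamma_{c_j}$ sends $(F_k)_{\mathbf i}/\sqrt{\pi_{\mathbf i}}$ to $N_\rho f$, where $f(\mathbf w)=s_D(R(\mathbf i,\mathbf c,\mathbf w))$. We apply it to $\hat F_{\mathbf i}/\sqrt{\pi_{\mathbf i}}$ instead and then use Lemma 3.2. The resulting error in $L_2(\mathbf w)$ is at most $4^\ell e_{\mathbf i}+\epsilon/2$ for every $\mathbf c$. Taking $\delta=4^{-\ell}\epsilon/8=\Omega(\epsilon^5)$ proves Theorem 2.1.

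### 3.3 Independent Sides: Proof of Theorem 2.2

Here each query contains only one predicate per attribute, whereas (1) is quadratic in each factor. We therefore construct a *linear* function of a predicate's indicator that dominates its damped square.

First suppose that each $I_i$ has a known distribution $P_i$ supported on at most $m$ intervals. Fix one attribute and work in $L_2(P_i)$. Write $g^0=g-\mathbb Eg$. For a value $v$, put

$$\phi_v(I)=\mathbf 1[v\in I],\qquad a_v=\mathbb E\phi_v,\qquad \psi_v=N_\rho\phi_v=a_v\mathbf 1+\rho\phi_v^0 .$$

**Lemma 3.5.** *One can compute a function $q\ge0$ and an operator $W\succeq0$ on the mean-zero functions, with $\|q\|$ and $\|W\|_{HS}$ bounded by an absolute constant, such that for all $v$,*

$$\phi_v^0(\phi_v^0)^*\preceq\langle q,\mathbf 1-\phi_v\rangle\,W .$$

*Proof.* We begin in $L_2[0,1]$. For a dyadic interval $J$ with right endpoint $r_J$, let $c_J=|J|^{1/4}r_J^{1/2}$. Put $W_0=\sum_Jc_J^{-1}\mathbf 1_J\mathbf 1_J^*$. The terms of length $2^{-j}$ together have squared Hilbert–Schmidt norm

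$$2^{-j/2}\sum_{p=1}^{2^j}\frac1p\le(j+1)2^{-j/2},$$

so $\|W_0\|_{HS}=O(1)$.

The interval $[0,t)$ is a disjoint union of dyadic intervals of distinct lengths, whose weights $c_J$ sum to at most $7t^{3/4}$. With $q_0(s)=6s^{-1/4}\in L_2[0,1]$, Cauchy–Schwarz gives

$$\mathbf 1_{[0,t)}\mathbf 1_{[0,t)}^*\preceq7t^{3/4}W_0\preceq\langle q_0,\mathbf 1_{[0,t)}\rangle W_0 .\tag{2}$$

Now sort the intervals $[l,r]$ in the support of $P_i$ by decreasing $l$. Assign them consecutive pieces of $[0,1]$, with lengths equal to their probabilities. This embeds $L_2(P_i)$ in $L_2[0,1]$ and makes each event $\{l>v\}$ an initial segment. Projecting $q_0$ and compressing $W_0$ gives $q_L\ge0$ and $W_L$ satisfying (2) for these events. The levels beyond $O(\log(2m))$ may be replaced by their upper bound $m^{-1/2}I$, so the computation is finite. In the same way we obtain $q_R,W_R$ for the events $\{r<v\}$.

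Since $\mathbf 1-\phi_v=\mathbf 1[l>v]+\mathbf 1[r<v]$,

$$(\mathbf 1-\phi_v)(\mathbf 1-\phi_v)^*\preceq\langle q_L+q_R,\mathbf 1-\phi_v\rangle\cdot2(W_L+W_R).$$

Compressing to the mean-zero functions proves the lemma. $\square$

**Lemma 3.6.** *There are an absolute constant $C$ and a value $\rho=\Theta(\alpha)$ with the following property. One can compute a linear map $T$ from $L_2(P_i)$ to self-adjoint operators such that $T\phi_v\succeq a_v\psi_v\psi_v^*$ for all $v$, and $\|Tg\|_{HS}\le C\|g\|$. Under condition (a), $\|Tg\|_{HS}\le\|g\|$.*

*Proof.* If (a) fails, take $Tg=2(\mathbb Eg)(\mathbf 1\mathbf 1^*+\|q\|W)$. The claim follows from Lemma 3.5 and the bound $\psi_v\psi_v^*\preceq2\cdot\mathbf 1\mathbf 1^*+2\phi^0_v(\phi_v^0)^*$.

Under (a), let $L(g)=\langle q,\ g(\mathbb R)\mathbf 1-g\rangle/\alpha$, where $g(\mathbb R)$ is the value of $g$ at the interval $\mathbb R$. Take

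$$Tg=(\mathbb Eg)\mathbf 1\mathbf 1^*+\rho\big(\mathbf 1(g^0)^*+g^0\mathbf 1^*\big)+\rho^2L(g)W .$$

We have $L(\mathbf 1)=0$ and $|g^0(\mathbb R)|\le\alpha^{-1/2}\|g^0\|$. The three terms are orthogonal, so

$$\|Tg\|_{HS}^2\le(\mathbb Eg)^2+\big(2\rho^2+O(\rho^4\alpha^{-3})\big)\|g^0\|^2\le\|g\|^2$$

when $\rho$ is a small enough multiple of $\alpha$.

Since $\phi_v(\mathbb R)=1$ and $a_v\ge\alpha$, Lemma 3.5 gives $L(\phi_v)W\succeq\phi_v^0(\phi_v^0)^*/a_v$. Therefore $T\phi_v\succeq a_v^{-1}\psi_v\psi_v^*\succeq a_v\psi_v\psi_v^*$. $\square$

**The finite case.** Let $n_b$ be the number of attributes that fail (a). They satisfy (b), so $\|s_D\|^2\le\mathbb Es_D\le(1-\alpha)^{n_b}$. If this is at most $\epsilon^2$, we output zero. Otherwise $n_b\le2\alpha^{-1}\ln(1/\epsilon)$, and every tensor product of the maps $T_i$ has norm at most $B=\epsilon^{-O(1/\alpha)}$.

Run the sweep with $E_j=H_j=L_2(P_j)$ and

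$$M_j=(T_1\otimes\dots\otimes T_j)\,\mathbb E[s_D\mid I_1,\dots,I_j].$$

For unit vectors $g,g'$, the entry $\langle g,M_jg'\rangle$ is the mean of

$$y\,\Big\langle g,\ \Big(\bigotimes_{i\le j}T_i\big(\mathbf 1_{\{I_i\}}/P_i(I_i)\big)\Big)g'\Big\rangle .$$

The factor multiplying $y$ is the function $(T_1\otimes\dots\otimes T_j)^*(gg'^*)$, whose $L_2$ norm is at most $B$. So the entry can be estimated.

Let $a_x=\Pr[x\in R]$, which is the product of the $d$ one-attribute probabilities. Averaging over the sides after $j$ supplies $d-j$ of these factors, and Lemma 3.6 supplies the rest. Hence

$$M_j\succeq\int a_x\,\Psi_x^j(\Psi_x^j)^*\,dD(x).$$

Put $\delta=\epsilon\rho^\ell/6$, and let $\nu$ be the restriction of $D$ to $\{a_x\ge\delta^2\}$. Then (1) holds with $\omega=\delta^2$. The other tuples contribute at most $\delta$ to $N_\rho s_D=\int\Psi_x^d\,dD$, because $\|\Psi_x^d\|^2\le a_x$.

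For a suitable inverse polynomial $\eta$, Lemma 3.1 therefore puts $N_\rho s_D$ within $2\delta$ of $V_d$. We estimate its projection within $\delta$, using $\langle g,N_\rho s_D\rangle=\mathbb E[y\,(N_\rho g)(R)]$. Lemma 3.2 then gives error at most $\epsilon$.

The algorithm also tolerates a label bias

$$\|\mathbb E[y\mid R]-s_D\|\le\eta_0:=\min\{\eta/(2B),\ \delta/2\}.$$

Indeed, such a bias moves $M_j$ by at most $\eta/2$ and the final projection by at most $\delta/2$. Note that $\eta_0$ does not depend on $m$.

**The general case.** Compute $\eta_0$ for the parameters $\alpha/2$ and $\epsilon/2$. Put $\zeta=\min\{\alpha/6,\ \eta_0^2/(100d)\}$.

Draw $\mathrm{poly}(d/\zeta)$ queries and record their endpoints on each attribute. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $0.99$, every open gap between recorded values receives a fresh left endpoint with probability at most $\zeta$. The same holds for right endpoints, and for the two unbounded gaps.

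Round every finite endpoint that lies in a gap to a fixed representative of that gap. For any tuple, this changes membership with probability at most $2d\zeta$. It therefore changes $s_D$ by at most $\sqrt{2d\zeta}$ in $L_2$. The rounded workload is a product distribution with polynomially many intervals per attribute.

Let $N$ be the number of examples that the finite algorithm needs for this support size. Estimate the rounded marginals until their product is within total variation $\min\{\zeta,1/(100N)\}$ of the true one. The estimated workload satisfies (a) or (b) with $\alpha/2$, and has label bias at most $\eta_0$. With probability $0.99$, the actual training examples can be coupled with examples from it.

Run the finite algorithm and clip its output to $[0,1]$. Under the true workload its error is at most $\epsilon/2+\sqrt\zeta+\sqrt{2d\zeta}\le\epsilon$. This proves Theorem 2.2.

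### 3.4 Linear Inequalities: Proof of Theorem 2.3

We work in the complex space $L_2(N(0,I_d))$, which has one tensor factor per attribute. Put

$$\Phi_{x,\lambda}(v)=e^{\mathrm i\lambda\langle v,x\rangle},\qquad F_\lambda=\int\Phi_{x,\lambda}\,dD,\qquad G_\lambda=\int\Phi_{x,\lambda}\Phi_{x,\lambda}^*\,dD .$$

**Lemma 3.7.** *Let $g$ be a function and $A$ an integral operator whose values and kernel, respectively, can be evaluated in polynomial time. Then $\langle g,F_\lambda\rangle$ and $\mathrm{tr}(AG_\lambda)$ can be estimated within $2\zeta\|g\|$ and $2\zeta\|A\|_{HS}$ in time $\mathrm{poly}(d,\lambda,1/\zeta)$.*

*Proof.* Given an example $((u,b),y)$, draw an independent $\varrho\sim\chi_d$, so that $v=\varrho u\sim N(0,I_d)$. Let $p$ be the density of $b$, let $e(t)=e^{\mathrm i\lambda\varrho t}$, and choose $a>0$ with $9e^{-a^2/2}=\zeta^2$. Define

$$X_\lambda=e(a)-\mathbf 1[|b|\le a]\,e'(b)\,y/p(b),$$

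except that $X_\lambda=0$ when $\varrho^2>de^{a^2/2}$. For fixed $\sigma$, $|X_\lambda|$ is polynomially bounded.

Outside the exceptional event, $\mathbb E[X_\lambda\mid v]=\int e(t_x)\,dD$, where $t_x$ is $\langle u,x\rangle$ clipped to $[-a,a]$. Since $\|x\|\le\sqrt d$, clipping occurs with probability at most $2e^{-a^2/2}$. The exceptional event has probability at most $e^{-a^2/2}$. Thus $\|\mathbb E[X_\lambda\mid v]-F_\lambda\|\le\zeta$, which gives the first estimate.

For the second, draw an independent $v'\sim N(0,I_d)$ and set $w=(v'+v)/\sqrt2$ and $w'=(v'-v)/\sqrt2$. These are independent standard Gaussians, and $G_\lambda(w,w')=F_{\sqrt2\lambda}(v)$. So we average $A(w',w)X_{\sqrt2\lambda}$. $\square$

Averaging out attributes, as in Section 3.3, would now give tuples exponentially small weights. We instead raise $\lambda$ gradually, and weight each sweep by the subspaces found in the previous one.

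**Lemma 3.8.** *For any $\lambda\ge0$, one can approximate $F_\lambda$ within $\delta$ in time $\mathrm{poly}(d,\lambda,1/\delta)$.*

*Proof.* Let $\theta=\delta^2/32$. Take $0=\lambda_0<\dots<\lambda_T=\lambda$, with steps of at most $\theta/(4\sqrt d)$. In round $0$, all subspaces consist of the constants.

Round $t$ sweeps the attributes in the order opposite to round $t-1$. So for each initial segment $J$ of the new order, the previous round has produced a subspace on the complementary attributes $\bar J$. Let $\Pi'$ be its projection. Round $t$ uses the operators

$$M_J=\int\big\|\Pi'\Phi^{\bar J}_{x,\lambda_t}\big\|^2\ \Phi^J_{x,\lambda_t}(\Phi^J_{x,\lambda_t})^*\,dD(x),$$

where a superscript restricts the product to those attributes. We have $\|M_J\|_{HS}\le1$. The entries of $M_J$ have the form $\mathrm{tr}((g'g^*\otimes\Pi')G_{\lambda_t})$, so Lemma 3.7 estimates them.

Let each $E_j$ consist of the polynomials of degree less than $m$. The squared moduli of the Hermite coefficients of $e^{\mathrm isw}$ are the Poisson$(s^2)$ probabilities. Hence $\xi^2\le\lambda^2/m$ by Markov's inequality.

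For the analysis, we discard isolated tuples. Put $\kappa(x,x')=e^{-\lambda^2\|x-x'\|^2/2}$ and $S_0=[-1,1]^d$, and define

$$S_{j+1}=\Big\{x\in S_j:\int_{S_j}\kappa(x,x')\,dD(x')\ge\theta\Big\},\qquad S=\bigcap_jS_j .$$

Let $\nu$ be the restriction of $D$ to $S$. By dominated convergence, $\int\kappa(x,x')\,d\nu(x')\ge\theta$ for all $x\in S$. Charging each pair of discarded tuples to the one discarded first gives

$$\Big\|\int_{S^c}\Phi_{x,\lambda}\,dD\Big\|^2=\iint_{S^c\times S^c}\kappa\,dD\,dD\le2\theta .\tag{3}$$

We claim that every subspace of round $t$ $(\theta/2)$-captures the corresponding vectors $\Phi^J_{x,\lambda_t}$ under $\nu$. This is clear for $t=0$. Assume it for $t-1$, and let $U=\int\Phi^{\bar J}_{x',\lambda_{t-1}}d\nu(x')$. For $x\in S$,

$$\langle U,\Phi^{\bar J}_{x,\lambda_{t-1}}\rangle=\int e^{-\lambda_{t-1}^2\|x_{\bar J}-x'_{\bar J}\|^2/2}\,d\nu(x')\ge\theta .$$

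Since $\|U\|\le1$ and $\|U-\Pi'U\|\le\theta/2$, we get $\|\Pi'\Phi^{\bar J}_{x,\lambda_{t-1}}\|\ge\theta/2$. Passing to $\lambda_t$ moves this vector by at most $(\lambda_t-\lambda_{t-1})\|x\|\le\theta/4$. So (1) holds with $\omega=\theta^2/16$.

Lemma 3.1 now gives the claim for round $t$, with polynomial $m$ and $1/\eta$ that do not depend on $t$. In particular, errors do not accumulate across rounds.

By the claim and (3), $F_\lambda$ is within $\theta/2+\sqrt{2\theta}\le\delta/2$ of the last subspace. Lemma 3.7 estimates its projection within $\delta/2$. $\square$

It remains to convert the $F_\lambda$ into selectivities. With $v=\varrho u$ as above, $x\in R$ exactly when $Z=\varrho b-\langle v,x\rangle\ge0$. The density of $b$ is bounded. So there is $\Lambda=\mathrm{poly}(d/\epsilon)$ such that, for each $x$, we have $1/\Lambda\le|Z|\le\Lambda$ with probability at least $1-\epsilon^2/8$.

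Take a Fejér mean $q(z)=\sum_jq_je^{\mathrm i\omega_jz}$ of the $\{0,1\}$-valued square wave of period $4\Lambda$. It has values in $[0,1]$ and coefficients $|q_j|\le1$. With polynomially many terms, it is within $\epsilon/4$ of $\mathbf 1[z\ge0]$ for $1/\Lambda\le|z|\le\Lambda$. Hence

$$\sum_jq_je^{\mathrm i\omega_j\varrho b}F_{-\omega_j}(\varrho u)$$

is within $\epsilon/2$ of $s_D$ in $L_2$ over $(u,b,\varrho)$.

Replace each $F_{-\omega_j}$ by its approximation from Lemma 3.8, using $F_{-\lambda}=\overline{F_\lambda}$, and take the real part. For a suitable inverse polynomial $\delta$, the total error is at most $\epsilon$. By Markov's inequality, drawing $\varrho$ once and fixing it costs only a constant factor in $\epsilon$. This proves Theorem 2.3.

## 4 HARDNESS OF DISTANCE-BASED QUERIES

We prove Theorem 2.4. The idea is to place tuples on a thin tube. One hidden line in the tube carries an oscillating density, and the rest of the tube conceals that line's position.

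Suppose a learner runs in time $(d/\epsilon)^{C_0}$ for an integer $C_0$. Given CLWE samples in a large dimension $n$, put

$$t=17C_0+16,\quad d=(n+1)^t,\quad\epsilon=d^{-16},\quad A=\tfrac{\sqrt d}2,\quad\delta=d^{-8},\quad\tau=d^{12}.$$

Constants in $O(\cdot)$ may depend on $t$.

**The data.** Use orthonormal coordinates $\mathbb R\times\mathbb R^n\times\mathbb R^{d-n-1}$ whose first axis is the main diagonal. The tube consists of the points

$$x(s,v)=(A+s,\ \delta v,\ 0),\qquad s\in[-1,1],\quad v\in S^{n-1}.$$

Fix an explicit smooth probability density $\chi$ supported in $[-1,1]$, with $\chi\ge1/2$ on $[-1/2,1/2]$. Let $\mu$ be the uniform distribution on $S^{n-1}$. The distribution $D_0$ puts mass $1/3$ at the origin, mass $1/3$ at $(2A,0,0)$, and mass $1/3$ on the tube with $(s,v)\sim\chi\otimes\mu$. Its support lies in $[-1,1]^d$.

Let $K$ be the reproducing kernel, in $L_2(\mu)$, of the polynomials of degree at most $t$. By symmetry, $K(w,w)$ is the dimension of this space, so $|K(w,v)|\le K(w,w)\le d$. Therefore

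$$\mu_w=\big(1-K(w,\cdot)/d\big)\mu+\tfrac1d\,(\text{point mass at }w)$$

is a probability measure. It agrees with $\mu$ on all polynomials of degree at most $t$.

Fix an explicit smooth $\chi_1:\mathbb R\to[0,1]$ supported in $[-1/2,1/2]$ and equal to $1$ on $[-1/4,1/4]$. Put $\Sigma(s)=d^{-14}\chi_1(s)\sin(\tau s)$.

Obtain $D_w$ from $D_0$ by replacing $\mu$ with $\mu_w$ and adding the signed density $\Sigma'(s)$ on the line $v=w$. This density has integral zero, and $|\Sigma'|\le\chi/(3d)$. So $D_w$ is a probability distribution.

**The queries.** Write the center of a ball as $(c_0,g,g')$ and its radius as $r$. Call the ball *typical* if $|c_0|\le A/4$ and $\|g\|\le\sqrt d$. This fails with probability $e^{-\Omega(d)}$.

With $\beta=r^2-\|g\|^2-\|g'\|^2-\delta^2$, the ball contains $x(s,v)$ exactly when

$$(A+s-c_0)^2\le\beta+2\delta\langle g,v\rangle .$$

Call a typical ball *active* if $\beta>0$ and $|c_0+\sqrt\beta-A|\le2$. A typical inactive ball contains all of the tube or none of it, so $s_{D_w}=s_{D_0}$ on it.

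An active ball has $\sqrt d/4\le\sqrt\beta\le\sqrt d$. It contains the origin and misses $(2A,0,0)$, so $s_{D_0}\in[1/3,2/3]$. It contains $x(s,v)$ exactly when $s\le h(\langle g,v\rangle)$, where

$$h(u)=c_0-A+\sqrt{\beta+2\delta u}.$$

For $|u|\le\sqrt d$ and $1\le l\le t+1$, we have $|h^{(l)}(u)|=O(\delta^l)$. On this range, the function $u\mapsto\int_{-\infty}^{h(u)}\chi$ is therefore within $O(d^{-t})$ of its Taylor polynomial of degree $t$. Since $\mu_w$ and $\mu$ agree on such polynomials,

$$s_{D_w}(R)=s_{D_0}(R)+\Sigma\big(h(\langle g,w\rangle)\big)+O(d^{-t}).\tag{4}$$

**Lemma 4.1.** *For every $w$, $\|s_{D_w}-s_{D_0}\|\ge d^{-15}$.*

*Proof.* With probability $1-o(1)$, the center is typical and has squared norm at most $2d$. Fix such a center, and view $s=h(\langle g,w\rangle)$ as a function of $r$. It takes every value in $[-1/4,1/4]$ at a radius below $2\sqrt d$, and those balls are active. There we have

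$$\frac{dr}{ds}=\frac{A+s-c_0}r\ge\frac18 .$$

So $s$ has density $\Omega(d^{-1/2})$ on $[-1/4,1/4]$. By (4), the distance is at least $\Omega(d^{-14.25})-O(d^{-t})$. $\square$

**Lemma 4.2.** *From $R$ alone one can compute complex numbers $b_N(R)=O(1)$, for $1\le N\le d^7$, which vanish unless $R$ is active. For every typical $R$ and every $w$, they satisfy*

$$s_{D_w}(R)=s_{D_0}(R)+d^{-14}\,\mathrm{Im}\sum_Nb_N(R)\,e^{\mathrm i\gamma\sqrt N\langle g,w\rangle}+O(d^{-t}).$$

*Proof.* Let $R$ be active. Put $\eta=d^{-2}$ and $\omega=\tau h'(0)=d^4/\sqrt\beta$, so that $\omega\in[d^{3.5},4d^{3.5}]$. Then $\Sigma(h(u))=d^{-14}\,\mathrm{Im}\big(e^{\mathrm i\omega u}S(u)\big)$, where

$$S(u)=\chi_1(h(u))\,e^{\mathrm ip(u)},\qquad p(u)=\tau\big(h(u)-h'(0)u\big).$$

For $|u|\le\sqrt d$ we have $|p'|=O(\tau\delta^2\sqrt d)=O(\eta)$. For $2\le l\le t+1$ we have $|p^{(l)}|=O(\tau\delta^l)=O(\eta^l)$. By the chain rule, $|S^{(l)}|=O(\eta^l)$ for $l\le t+1$.

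Near $\omega$, the numbers $\gamma\sqrt N$ have spacing $O(\gamma^2/\omega)=o(\eta)$. So we can choose $N_0,\dots,N_t\le d^7$ with $\gamma\sqrt{N_j}=\omega+\eta z_j$ and $|z_j-j|\le1/4$. Solve

$$\sum_{j=0}^tb_{N_j}(\mathrm iz_j)^l=\eta^{-l}S^{(l)}(0),\qquad l=0,\dots,t,$$

and set the other $b_N$ to zero. This is a Vandermonde system with bounded, separated nodes, so $b_{N_j}=O(1)$.

By Taylor's theorem, $\sum_jb_{N_j}e^{\mathrm i\eta z_ju}$ is within $O((\eta\sqrt d)^{t+1})=O(d^{-t})$ of $S(u)$. Substituting in (4) proves the lemma. $\square$

**The reduction.** We produce one training example as follows.

1. Choose $N$ uniformly in $\{1,\dots,d^7\}$ and take $N$ samples $(g_j,\vartheta_j)$. Set $g=N^{-1/2}\sum_jg_j$ and $\vartheta=\sum_j\vartheta_j$.
2. Draw $c_0$, $g'$ and $r$ to complete a ball $R$. This ball has the distribution required by Theorem 2.4 and is independent of $N$.
3. Set $y=1$ with probability $s_{D_0}(R)+d^{-7}\,\mathrm{Im}\big(b_N(R)e^{\mathrm i\vartheta}\big)$, and $y=0$ otherwise.

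The number in step 3 is a probability, because its second term is $o(1)$ and vanishes unless $s_{D_0}(R)\in[1/3,2/3]$. We compute $s_{D_0}(R)$ within $d^{-t}$ by sampling from $D_0$.

If the angles $\vartheta_j$ are uniform, then $\Pr[y=1\mid R]=s_{D_0}(R)+O(d^{-t})$.

If the samples are CLWE samples, then $\vartheta=\gamma\sqrt N\langle g,w\rangle+e\pmod{2\pi}$. Given $N$, the noise $e$ is independent of $g$ and has variance at most $d^7n^{-C}$. Choose the constant $C$ so that this is at most $d^{-2t}$. Averaging over $N$ and using Lemma 4.2 gives $\Pr[y=1\mid R]=s_{D_w}(R)+O(d^{-t})$ for typical $R$.

The learner uses at most $d^{17C_0}$ examples. Its input is therefore within total variation $o(1)$ of a valid training set, for $D_0$ in the first case and for $D_w$ in the second.

Clip its output $\hat s$ to $[0,1]$ and estimate $\|\hat s-s_{D_0}\|$ by sampling. With probability at least $2/3-o(1)$, this distance is at most $d^{-16}$ in the first case. By Lemma 4.1, with the same probability it is at least $d^{-15}-d^{-16}$ in the second. We thus distinguish the two cases with constant advantage in time $\mathrm{poly}(n)$, which proves Theorem 2.4.

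## 5 RELATED WORK

**Selectivity learning.** The learning model and the workloads come from Hu et al. [9]. The lower bounds of Agarwal et al. [1] concern fitting a data distribution to a worst-case training set. Theorem 2.4 instead applies to arbitrary predictors under one fixed workload. Shen et al. [15] study an online version of the problem.

**Conjunctions.** On Boolean data, selectivities of monotone conjunctions are complements of coverage functions. Feldman and Kothari [8] learn these in polynomial time under the uniform distribution, and in time $d^{O(\log(1/\epsilon))}$ under general product and symmetric distributions. The low-degree approximation behind Lemma 3.2 is in the spirit of Blais et al. [2]. The features in Section 3.2 are the random binning features of Rahimi and Recht [14].

**Implicit moments.** Nested subspaces for high-order moments were introduced into mixture learning by Liu and Li [11], and generalized by Diakonikolas and Kane [5]. Our sweep and Lemma 3.3 adapt their idea. The representation is a tensor train [13].

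Recent papers give polynomial-time algorithms for positive sums of ReLUs [4, 18], mixtures of linear regressions [19], and Gaussian location mixtures [7]. The papers [4, 18, 19] are the closest to Theorem 2.3. They treat models with a given number of components, whereas our bounds do not depend on the number of tuples. The alternating sweeps in Lemma 3.8 are inspired by algorithms for one-dimensional quantum systems [10, 17].

**Hardness of learning.** Song et al. [16] used CLWE to show that periodic neurons are hard to learn. Concealing a direction by matching moments is a standard technique [6]. Section 4 combines these ideas under the constraint that the target comes from a nonnegative data distribution.

## 6 CONCLUSIONS AND FUTURE WORK

Under the workloads of Section 2, selectivities of boxes and halfspaces can be learned in time polynomial in the dimension, with no assumption on correlations in the data. Under the CLWE assumption, this fails for balls with Gaussian centers and noisy labels.

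Several questions remain open. Our lower bound uses label noise, and we do not know whether exact selectivities make ball queries easy. Theorem 2.1 relies on uniformly random side lengths, and it would be useful to know which other distributions are tractable. Reducing the exponents enough to compete with practical estimators is another direction for future work.

## REFERENCES

[1] P. K. Agarwal, R. Raychaudhury, S. Sintos, and J. Yang. 2024. Computing data distribution from query selectivities. In *ICDT*.

[2] E. Blais, R. O'Donnell, and K. Wimmer. 2010. Polynomial regression under arbitrary product distributions. *Machine Learning* 80.

[3] J. Bruna, O. Regev, M. J. Song, and Y. Tang. 2021. Continuous LWE. In *STOC*.

[4] I. Diakonikolas, J. Diakonikolas, P. Wang, and N. Zarifis. 2026. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

[5] I. Diakonikolas and D. M. Kane. 2024. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.

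[6] I. Diakonikolas, D. M. Kane, and A. Stewart. 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*.

[7] Do Ngoc Tuan and Dao Quang Hiep. 2026. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.

[8] V. Feldman and P. Kothari. 2014. Learning coverage functions and private release of marginals. In *COLT*.

[9] X. Hu, Y. Liu, H. Xiu, P. K. Agarwal, D. Panigrahi, S. Roy, and J. Yang. 2022. Selectivity functions of range queries are learnable. In *SIGMOD*.

[10] Z. Landau, U. Vazirani, and T. Vidick. 2015. A polynomial time algorithm for the ground state of one-dimensional gapped local Hamiltonians. *Nature Physics* 11.

[11] A. Liu and J. Li. 2022. Clustering mixtures with almost optimal separation in polynomial time. In *STOC*.

[12] E. Mossel, R. O'Donnell, and R. A. Servedio. 2004. Learning functions of $k$ relevant variables. *J. Comput. Syst. Sci.* 69.

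[13] I. V. Oseledets. 2011. Tensor-train decomposition. *SIAM J. Sci. Comput.* 33.

[14] A. Rahimi and B. Recht. 2007. Random features for large-scale kernel machines. In *NIPS*.

[15] F. Shen, D. Panigrahi, and S. Roy. 2026. Selectivity estimation for linear queries via online learning. arXiv:2607.02895.

[16] M. J. Song, I. Zadik, and J. Bruna. 2021. On the cryptographic hardness of learning single periodic neurons. In *NeurIPS*.

[17] S. R. White. 1992. Density matrix formulation for quantum renormalization groups. *Phys. Rev. Lett.* 69.

[18] Z. Zheng. 2026. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

[19] Learning mixtures of linear regressions in polynomial time. Preprint, arXiv:2612.50967.
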